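# The power of the affine scaling matrix and the deterministic first-order complexity of nonconvex optimization subject to bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine scaling methods stop when the gradient, weighted by a power $\theta$ of the distance to the bounds, has norm at most $\varepsilon$. The Coleman–Li scaling corresponds to $\theta=1/2$. All powers describe the same stationary points, and in this paper we determine how they differ in cost. We assume a Lipschitz gradient and Hessian and a box with sides at least one, and we truncate distances at one. For each $\theta\in[0,1]$, a feasible heavy-ball algorithm needs $O(\varepsilon^{-7/4}+\varepsilon^{-(2+\theta)/(1+\theta)})$ gradient evaluations, independently of the dimension. For quadratic objectives only the second term appears. In high dimension no deterministic first-order method improves that term, even for quadratics on the unit cube. Combined with the known unconstrained lower bound, this shows that bounds leave the optimal exponent $7/4$ unchanged exactly when $\theta\ge1/3$. For nonconvex quadratic programs under the Coleman–Li test, the optimal deterministic exponent is $5/3$.

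*Keywords.* Affine scaling, Bound constraints, Worst-case complexity, Heavy-ball method, Derivative-free optimization.

## 1. Introduction

We study the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega=\{x\in\mathbb R^n: l\le x\le u\},\tag{1}$$

where $f$ is smooth and possibly nonconvex, and the bounds may be infinite. Coleman and Li [4] express first-order optimality through the matrix $D(x)=\operatorname{diag}\{|v(x)|^{-1/2}\}$. Here $|v_i(x)|$ is the distance from $x_i$ to the bound toward which $-\nabla_if(x)$ points, and it equals one if that bound is infinite.

He, Wang and Zhu [7] use this matrix in a derivative-free cubic regularization method. Their stopping test and filter are based on $\|D^{-1}g\|$, where $g$ is a model gradient. In their local analysis they switch to $\|D^{-2}g\|$, since the two quantities vanish together. This suggests a question: *does the power of the scaling matrix affect the cost of passing the test?*

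We answer it for the measures $\chi_\theta$, $0\le\theta\le1$, which weight $\nabla_if$ by $\min\{1,|v_i|\}^\theta$. Consider problems with Lipschitz gradient and Hessian, on boxes with sides at least one, in unrestricted dimension. The best deterministic method using values and gradients reaches $\chi_\theta\le\varepsilon$ in $\Theta(\varepsilon^{-e})$ evaluations, with $e$ as follows.

| Power | Test on the unit cube | $e$ for quadratic $f$ | $e$ for general $f$ |
|---|---|---|---|
| $0$ | distance to the normal cone | $2$ | $2$ |
| $1/3$ | $\Vert D^{-2/3}\nabla f\Vert$ | $7/4$ | $7/4$ |
| $1/2$ | $\Vert D^{-1}\nabla f\Vert$ | $5/3$ | $7/4$ |
| $1$ | $\Vert D^{-2}\nabla f\Vert$ | $3/2$ | $7/4$ |
| $\theta$ | $\Vert D^{-2\theta}\nabla f\Vert$ | $\frac{2+\theta}{1+\theta}$ | $\max\{\frac74,\frac{2+\theta}{1+\theta}\}$ |

Thus the switch made in [7] changes the order of the optimal cost for quadratic programs, but not for general objectives. The Coleman–Li test can be strengthened to the cube root of the distance, and no further, without raising the general exponent.

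Without constraints, acceleration gives $O(\varepsilon^{-7/4})$ gradient evaluations [1, 8, 9], and Zhou [15] proved the matching lower bound. We use his result for the lower bound $7/4$ in the last column. With constraints, Cartis, Gould and Toint [3] obtain $O(\varepsilon^{-3/2})$ evaluations by forming Hessians and solving constrained cubic subproblems. Haeser, Liu and Ye [6] obtain that order with interior trust-region subproblems.

The closest results that count gradients and Hessian-vector products concern linear weights. O'Neill and Wright [12] reach a maximum-norm version of the test $\theta=1$ in $\tilde O(n\varepsilon^{-3/4}+\varepsilon^{-7/4})$ operations. Xie and Wright [14] remove the factor $n$, but allow partial derivatives of the wrong sign and of size $\varepsilon^{3/4}$ near the bounds. Both papers also give second-order guarantees, which we do not consider. The preprint [16] proves an $\Omega(\varepsilon^{-2})$ barrier for quadratics on polytopes, a result of the same kind as our endpoint $\theta=0$.

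Several of our tools come from earlier work:

- averaging of momentum iterates [8, 9];
- curvature tests along a trajectory [1];
- constraints imposed on velocities [10];
- the upper model behind the forward–backward envelope [13];
- chain functions and resisting oracles [2, 11, 15].

The main new device is a penalty on the multiplier of each variable, switched on when that variable first leaves its bound. The lower bound needs a new chain, and a way of hiding it inside a box, which cannot be rotated.

Section 2 develops the algorithm and Section 3 bounds its cost. Section 4 proves the lower bound, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, vector inequalities are componentwise, and $C$ denotes absolute constants that may change from line to line. For an index set $P$, the vector $w_P$ agrees with $w$ on $P$ and vanishes elsewhere.

## 2. Development of the algorithm

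### 2.1. Affine scaling measures

For $x\in\Omega$ and $g\in\mathbb R^n$, put

$$\rho_i=\begin{cases}\min\{1,x_i-l_i\},&g_i\ge0,\\ \min\{1,u_i-x_i\},&g_i<0,\end{cases}\qquad \chi_\theta(x,g)=\Big(\sum_i\rho_i^{2\theta}g_i^2\Big)^{1/2},$$

with the convention $0^0=0$. Write $\chi_\theta(x)=\chi_\theta(x,\nabla f(x))$. On the unit cube, $\chi_{1/2}=\|D^{-1}\nabla f\|$ and $\chi_1=\|D^{-2}\nabla f\|$. On other boxes the truncation changes these quantities by a bounded factor whenever $D^{-1}$ is bounded, as it is in [7, Assumption 3.3].

Let $N_\Omega(x)$ be the normal cone. Checking one coordinate at a time gives

$$\chi_\theta(x,g)\le\chi_0(x,g)=\operatorname{dist}(-g,N_\Omega(x)),\qquad |\chi_\theta(x,g)-\chi_\theta(x,g')|\le\|g-g'\|.\tag{2}$$

**Assumption 2.1.** We have $u_i-l_i\ge1$ for all $i$. The function $f$ is twice continuously differentiable near $\Omega$. On $\Omega$ its Hessian has norm at most $L$ and is Lipschitz with constant $M\ge0$. The starting point $x_0\in\Omega$ satisfies $f(x_0)-\inf_\Omega f\le\Delta$.

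Any box can be given sides at least one by rescaling, at the price of constants that depend on its shortest side.

At a point $x\in\Omega$ we use *local coordinates*. We reflect variables so that $x_i-l_i\le u_i-x_i$ for all $i$, and set $a_i=\min\{1,x_i-l_i\}$. Every $z\ge0$ with $\|z-a\|\le1/2$ then represents a point $x'=x+z-a\in\Omega$, and

$$\min\{1,x'_i-l_i\}\le2z_i.\tag{3}$$

### 2.2. Derivative-free model

A pair $(g,H)$, with $H$ symmetric, is an *$\eta$-accurate model* at $x$ if

$$\|g-\nabla f(x)\|\le\eta,\qquad\|H-\nabla^2f(x)\|\le\eta.$$

The fully quadratic models of [5, 7] qualify when their radius is small enough. We need only products with $H$, and these can be obtained without forming the matrix.

**Lemma 2.2.** *Let Assumption 2.1 hold, and let $\eta>0$. One can supply $g$ and answer $K$ adaptively chosen product requests consistently with a single $\eta$-accurate model at $x\in\Omega$. This takes at most $2K+1$ gradients, or $(n+1)(2K+1)$ exact function values, all at points of $\Omega$.*

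*Proof.* Use local coordinates and take $g=\nabla f(x)$. Orthonormalize the requests as they arrive, obtaining $b_1,\dots,b_{K'}$ with $K'\le K$. Write $b_k=b_k^+-b_k^-$ with $b_k^\pm\ge0$ of disjoint support. For $0<t\le1/2$ set

$$h_k=\big(\nabla f(x+tb_k^+)-\nabla f(x+tb_k^-)\big)/t .$$

Both points are feasible, and $\|h_k-\nabla^2f(x)b_k\|\le Mt/2$.

Complete the $b_k$ to an orthonormal basis. Define a symmetric $H$ by $b_j^THb_k=b_j^Th_k$ for $k\le K'$ and $j\ge k$, and by the entries of $\nabla^2f(x)$ when $j,k>K'$. Then

$$Hb_k=h_k+\sum_{j<k}(b_k^Th_j-b_j^Th_k)\,b_j$$

is known as soon as $b_k$ appears. The Frobenius norm of $H-\nabla^2f(x)$ is at most $\sqrt{2K}\,Mt/2$, which is below $\eta$ for small $t$.

Finally, feasible one-sided differences approximate each gradient to any prescribed accuracy from $n+1$ values. This gives the second count. □

### 2.3. Heavy-ball procedure for the subproblem

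The data are $a\ge0$, a vector $g$, a symmetric $H$, a number $\delta>0$ and an integer $T\ge2$. We require

$$\|H\|\le\tfrac12,\qquad\|g_{P_0}\|\le\delta,\qquad\text{where } P_0=\{i:a_i>0\text{ or }g_i<0\}.\tag{4}$$

The model is $q(z)=g^T(z-a)+\frac12(z-a)^TH(z-a)$, considered on $z\ge0$. We introduce a second copy $y$ of the variables. For $w=(y,z)$ and an index set $P$, define

$$\lambda(w)=\nabla q(z)+(I-H)(z-y),$$
$$\Phi_P(w)=q(z)+\tfrac12(z-y)^T(I-H)(z-y)+\tfrac12\|\lambda(w)_P\|^2.$$

The vector $\lambda$ estimates the multipliers, and the last term penalizes them on $P$. Differentiation gives

$$\nabla_y\Phi_P=(I-H)(y-z-\lambda_P),\qquad\nabla_z\Phi_P=\lambda+\lambda_P,\qquad \nabla_y\Phi_P+\nabla_z\Phi_P=\nabla q(z+\lambda_P).\tag{5}$$

To *test* a point $z$ means to evaluate $q(z)$ and, if $q(z)<-\delta^2$, to stop and return $z$ as a *descent point*. Otherwise the point *passes*.

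**Procedure HB.**

*Initialization step.* Set $w_0=(a,a)$, $p_0=(p_0^y,p_0^z)=0$ and $P_{-1}=\{i:a_i>0\}$.

*Main step.* For $k=0,\dots,T-1$:

1. Set $\hat w_k=(\hat y_k,\hat z_k)=w_k+p_k/2$ and $\lambda_k=\lambda(\hat w_k)$. Put $P_k=P_{k-1}\cup\{i:[\lambda_k]_i<0\}$ and $s_k=(\lambda_k)_{P_k}$.
2. If $k\ge1$, set $\bar z_k=\frac1k\sum_{j<k}\hat z_j$. Test $\bar z_k$ and $\hat z_k+(\hat z_k-\bar z_k)/12$.
3. Compute
$$p^y_{k+1}=p^y_k-\tfrac18(I-H)(\hat y_k-\hat z_k-s_k),\qquad p^z_{k+1}=\max\{p^z_k-\tfrac18(\lambda_k+s_k),\,-z_k/T\},$$
and $\mu_k=8(p^z_{k+1}-p^z_k)+\lambda_k+s_k$. Set $w_{k+1}=w_k+p_{k+1}$ and test $z_{k+1}$.

*Final step.* Put $P=P_{T-1}$ and

$$\bar z=\frac1T\sum_{k<T}\hat z_k,\qquad\mu=\frac1T\sum_{k<T}\mu_k,\qquad\sigma=\frac1{2T}\sum_{k<T}(\mu_k)_{P_k},$$
$$z_*=\bar z+\sigma,\qquad\tilde z=z_*+\tfrac{13}{12}(\hat z_{T-1}-\bar z).$$

Test $z_*$ and $\tilde z+\mu_P/6$. If both pass, return $z_*$ as a *final point*.

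Since $\lambda_0=g$, the set $P_0$ agrees with (4). The procedure uses at most $CT$ products with $H$.

### 2.4. Algorithm (ASHB)

*Initialization step.* Divide $f$, $M$, $\Delta$ and $\varepsilon$ by $4L$, so that $\|\nabla^2f\|\le1/4$. Let $C_0\ge1$ be the constant of Proposition 3.4 below, and let $c>0$ be a sufficiently small absolute constant. Set

$$\delta_0=c\min\{\varepsilon^{1/(1+\theta)},(\varepsilon^3/M)^{1/4}\},\quad\delta=\max\{\delta_0,\varepsilon/2\},\quad T=\lceil4C_0\delta/\varepsilon\rceil,\quad\eta=c\varepsilon.$$

If $M=0$, omit the second entry of the minimum. Start from $x=x_0$.

*Main step.*

**Step 1.** Obtain $g$ with $\|g-\nabla f(x)\|\le\eta$, and let $x^+$ be the projection of $x-g$ onto $\Omega$. If $\|x^+-x\|\ge\delta/2$, set $x\leftarrow x^+$ and begin a new iteration.

**Step 2.** If $\delta=\varepsilon/2$, stop with $x^+$.

**Step 3.** Apply Procedure HB to an $\eta$-accurate model at $x^+$, in local coordinates. Let $x'=x^++z-a$, where $z$ is the returned point. If $z$ is a final point, stop with $x'$. Otherwise set $x\leftarrow x'$ and go to Step 1.

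## 3. Global complexity analysis

We first analyze Procedure HB under (4). By Step 3 of the procedure and (5),

$$8(p_{k+1}-p_k)=-\nabla\Phi_{P_k}(\hat w_k)+(0,\mu_k),\qquad\mu_k\ge0,\qquad\mu_k^Tp^z_{k+1}=-\mu_k^Tz_k/T.\tag{6}$$

If $i\notin P_k$, then $a_i=0$ and $[\lambda_j]_i\ge0$ for all $j\le k$. Induction gives

$$[z_j]_i=[p^z_j]_i=0\qquad(i\notin P_k,\ j\le k+1).\tag{7}$$

Moreover, $z_{k+1}\ge(1-1/T)z_k\ge0$. Hence $z_j\le4z_k$ for $j\le k\le T$. Since $\hat z_k=\frac32z_k-\frac12z_{k-1}$, with $z_{-1}=a$, we obtain

$$\tfrac12z_k\le\hat z_k\le\tfrac32z_k,\qquad0\le\hat z_j\le12\hat z_k\quad(j\le k).\tag{8}$$

It follows that every tested point is nonnegative.

The first lemma shows that enlarging the penalized set does not destroy the energy inequality. In it, $P_T$ is defined by the same rule as the earlier sets.

**Lemma 3.1.** *For every iterate $w_k$ that is generated,*

$$q(z_k)+\tfrac14\|z_k-y_k\|^2+\tfrac12\|\lambda(w_k)_{P_k}\|^2+2\|p_k\|^2+\frac1T\sum_{j<k}\mu_j^Tz_j\le\frac{\delta^2}2.\tag{9}$$

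*Proof.* Let $G$ be the linear part of the affine map $\lambda$, so that $G(y,z)=z-(I-H)y$ and $\|G\|^2\le13/4$. The Hessian $A_P$ of $\Phi_P$ has norm at most $\frac12+3+\frac{13}4<7$. Define

$$E_P(w,p)=\Phi_P(w)+4\|p\|^2-\tfrac14p^TA_Pp.$$

Fix $k$, and write $A=A_{P_k}$ and $h=p_{k+1}-p_k$. Because $\Phi_{P_k}$ is quadratic,

$$\Phi_{P_k}(w_{k+1})-\Phi_{P_k}(w_k)=\nabla\Phi_{P_k}(\hat w_k)^Tp_{k+1}+\tfrac12p_{k+1}^TAh.$$

Insert (6), and use $2p_{k+1}^TBh=p_{k+1}^TBp_{k+1}-p_k^TBp_k+h^TBh$ with $B=I$ and $B=A$. This gives

$$E_{P_k}(w_{k+1},p_{k+1})-E_{P_k}(w_k,p_k)=-\frac{\mu_k^Tz_k}T-4\|h\|^2+\tfrac14h^TAh\le-\frac{\mu_k^Tz_k}T-2\|h\|^2.\tag{10}$$

Now let $i\in P_{k+1}\setminus P_k$, and put $\ell=[\lambda(w_{k+1})]_i$ and $\omega=[Gp_{k+1}]_i$. Adding $i$ to the set changes the energy at $(w_{k+1},p_{k+1})$ by $\ell^2/2-\omega^2/4$. The rule for entering the set says that

$$[\lambda_{k+1}]_i=\ell+\omega/2<0\le[\lambda_k]_i=\ell-\omega/2-[Gh]_i/2.$$

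Therefore $|\ell|\le(|\omega|+|[Gh]_i|)/2$, and the change is at most $[Gh]_i^2/4$. The sum of these changes is at most $\frac{13}{16}\|h\|^2$, which (10) absorbs.

Thus $E_{P_k}(w_k,p_k)$ falls by at least $\mu_k^Tz_k/T$ in step $k$. Its initial value is $\|g_{P_0}\|^2/2\le\delta^2/2$. The bounds $I-H\succeq I/2$ and $\|A_P\|<7$ now give (9). □

We shall use the identity

$$q\big(z'+t(z'-z)\big)=(1+t)q(z')-tq(z)+\tfrac{t(1+t)}2(z'-z)^TH(z'-z).\tag{11}$$

**Lemma 3.2.** *If $z_1,\dots,z_k$ pass their tests, then*

$$\|p_k\|\le\delta,\qquad\|s_k\|\le3\delta,\qquad\|\nabla q(\hat z_k)_{P_k}\|\le9\delta,\qquad q(\hat z_k)\le2\delta^2.\tag{12}$$

*If also $k<T$, then $\|p^z_{k+1}\|\le2\delta$.*

*Proof.* Since $q(z_k)\ge-\delta^2$, inequality (9) gives

$$\|p_k\|\le\delta,\qquad\|z_k-y_k\|\le\sqrt6\,\delta,\qquad\|\lambda(w_k)_{P_k}\|\le\sqrt3\,\delta.$$

Hence $\|s_k\|\le\sqrt3\,\delta+\|G\|\delta/2\le3\delta$ and $\|\hat z_k-\hat y_k\|\le4\delta$. The third bound follows from $\nabla q(\hat z_k)=\lambda_k-(I-H)(\hat z_k-\hat y_k)$.

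For the fourth, apply (11) with $t=1/2$, using $q(z_k)\le\delta^2/2$ and $q(z_{k-1})\ge-\delta^2$.

Finally, $p^z_{k+1}$ vanishes outside $P_k$. On $P_k$ its entries are bounded in absolute value by those of $p_k^z-s_k/4$. □

**Lemma 3.3.** *Suppose the final step is reached, and put $b=\|\mu_P\|$. Then $\sigma\ge0$, both $\sigma$ and $z_*$ are supported on $P$, and*

$$\|\sigma\|\le5\delta,\qquad\|\nabla q(z_*)-\mu\|\le18\delta/T,\qquad\bar z^T\mu\le C\delta(\delta+b).\tag{13}$$

*Proof.* The statements about sign and support follow from (6) and (7). Put $\pi_k=p^y_k+p^z_k$, so that $\pi_0=0$ and $\|\pi_k\|\le2\delta$. Adding the two blocks of (6) and using (5) yields

$$\mu_k=\nabla q(\hat z_k)+Hs_k+8(\pi_{k+1}-\pi_k).\tag{14}$$

By (7), we also have $(\mu_k)_{P_k}=8(p^z_{k+1}-p^z_k)+2s_k$. Consequently

$$\sigma=\frac1T\sum_{k<T}s_k+\frac4Tp_T^z,\qquad\nabla q(z_*)=\mu-\frac8T\pi_T+\frac4THp^z_T.$$

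These formulas prove the first two bounds.

For the third, put $d_k=\hat z_k-\bar z$. By (12), $\|d_k-d_{k-1}\|\le2\delta$ and $\|d_k\|\le2T\delta$. Since $\sum_kd_k=0$, equation (14) gives

$$T\bar z^T\mu=\sum_k\hat z_k^T\mu_k-\sum_kd_k^THd_k-\sum_ks_k^THd_k-8\sum_kd_k^T(\pi_{k+1}-\pi_k).\tag{15}$$

We estimate the four sums in turn.

The first is at most $\frac94T\delta^2$, by (8) and (9).

For the second, let $c_k=(\hat z_k-\bar z_k)^TH(\hat z_k-\bar z_k)$. Both points in Step 2 of the procedure passed. Hence (11) with $t=1/12$ and (12) give $c_k\ge-72\delta^2$. The updating formula for a sample variance then shows that

$$\sum_kd_k^THd_k=\sum_{k=1}^{T-1}\frac k{k+1}c_k\ge-72T\delta^2.$$

For the third, $Hd_k=\nabla q(\hat z_k)-\nabla q(\bar z)$, and $s_k$ is supported on $P_k\subseteq P$. The two bounds already proved give $\|\nabla q(\bar z)_P\|\le b+C\delta$. Thus $|s_k^THd_k|\le C\delta(\delta+b)$, by (12).

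Summation by parts turns the fourth sum into

$$d_{T-1}^T\pi_T-\sum_{k=1}^{T-1}(d_k-d_{k-1})^T\pi_k,$$

which has absolute value at most $8T\delta^2$. Substitution in (15) completes the proof. □

**Proposition 3.4.** *There is an absolute constant $C_0\ge1$ with the following property. Under (4), Procedure HB returns $z\ge0$ with $\|z-a\|\le C_0T\delta$. Either $q(z)<-\delta^2$, or $z$ is a final point and $\mu\ge0$ satisfies*

$$\|\nabla q(z)-\mu\|\le\frac{C_0\delta}T,\qquad z^T\mu\le C_0\delta^2,\qquad\sum_{i:\,z_i>0}\mu_i^2\le C_0^2\delta^2.\tag{16}$$

*Proof.* By Lemma 3.2, all points tested in the main step lie within $CT\delta$ of $a$. Suppose the final step is reached. Put $z'=\hat z_{T-1}+\sigma$, so that $z'-z_*=d_{T-1}$. Since $\sigma$ is supported on $P$, (12) and (13) give

$$q(z')\le C\delta^2,\qquad\|\nabla q(z')_P\|\le C\delta.\tag{17}$$

Also

$$b\le\|\nabla q(z')_P\|+\|Hd_{T-1}\|+18\delta/T\le CT\delta.$$

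So the last two tested points lie within $CT\delta$ of $a$ as well.

Assume that both pass. Because $\mu^T\hat z_{T-1}\ge0$, (13) gives

$$\nabla q(z_*)^T(z'-z_*)\ge-\bar z^T\mu-36\delta^2\ge-C\delta(\delta+b).$$

With $t=13/12$ we have $\tilde z=z_*+t(z'-z_*)$, and hence

$$q(\tilde z)=t^2q(z')-(t^2-1)q(z_*)-(t^2-t)\nabla q(z_*)^T(z'-z_*)\le C\delta(\delta+b).$$

The extrapolation reverses the sign of the multipliers on $P$. Indeed, $\nabla q(\tilde z)=\frac{13}{12}\nabla q(z')-\frac1{12}\nabla q(z_*)$, so (13) and (17) imply

$$\|\nabla q(\tilde z)_P+\mu_P/12\|\le C\delta.$$

The last test therefore yields

$$-\delta^2\le q(\tilde z+\mu_P/6)\le C\delta(\delta+b)-\frac{b^2}{72}+\frac{b^2}{144}.$$

Thus $b\le C\delta$. Finally, $z_*$ is supported on $P$, and $z_*^T\mu\le\bar z^T\mu+\|\sigma\|b\le C\delta^2$. Together with (13), this proves (16). □

The second bound in (16) controls $\chi_1$ and the third controls $\chi_0$. Interpolating between them handles every power.

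**Theorem 3.5.** *Let Assumption 2.1 hold, let $\theta\in[0,1]$, and let $0<\varepsilon\le\min\{L,\Delta\}$. Algorithm ASHB returns $x\in\Omega$ with $\chi_\theta(x)\le\varepsilon$ after at most*

$$C\Delta\Big(L^{\frac{1-\theta}{1+\theta}}\varepsilon^{-\frac2{1+\theta}}+M^{1/2}\varepsilon^{-3/2}\Big)\tag{18}$$

*iterations. With the models of Lemma 2.2, it uses at most*

$$C\Delta\Big(L^{\frac1{1+\theta}}\varepsilon^{-\frac{2+\theta}{1+\theta}}+L^{1/2}M^{1/4}\varepsilon^{-7/4}\Big)\tag{19}$$

*gradients, or $n+1$ times as many exact function values. All evaluations are made in $\Omega$, and $C$ is independent of $n$ and $\theta$.*

*Proof.* We work with the normalized data, so $\varepsilon\le\min\{1/4,\Delta\}$. For $c\le1/16$ we have $\eta\le\delta/8$.

Let $d=x^+-x$ in Step 1. The projection satisfies $-(g+d)\in N_\Omega(x^+)$ and $g^Td\le-\|d\|^2$. Hence

$$f(x^+)\le f(x)-\tfrac78\|d\|^2+\eta\|d\|.$$

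If $\|d\|\ge\delta/2$, the objective falls by at least $\delta^2/8$. Otherwise it rises by at most $\delta^2/64$, and every $g^+$ within $\eta$ of $\nabla f(x^+)$ satisfies

$$\operatorname{dist}(-g^+,N_\Omega(x^+))\le\tfrac54\|d\|+2\eta\le\delta.\tag{20}$$

By (2), a stop in Step 2 is therefore correct.

Now consider Step 3, where $\delta=\delta_0>\varepsilon/2$. Then $T\ge2$ and $\|H\|\le1/4+\eta\le1/2$. In local coordinates, (20) is the remaining condition in (4). The radius $R=C_0T\delta$ satisfies

$$R\le C\delta^2/\varepsilon\le Cc^2,\qquad MR^2\le Cc^4\varepsilon.$$

For small $c$ we have $R\le1/2$, so $x'$ is feasible. On the segment from $x^+$ to $x'$, the gradients of $f$ and of the model differ by at most

$$\eta+\eta R+MR^2/2\le Cc\varepsilon.$$

If $z$ is a descent point, it follows that

$$f(x')-f(x^+)\le-\delta^2+Cc\varepsilon R\le-\delta^2/2.$$

If $z$ is a final point, then (3), Hölder's inequality and (16) give

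$$\chi_\theta(x',\mu)^2\le4\sum_{z_i>0}(z_i\mu_i)^{2\theta}\mu_i^{2-2\theta}\le4(z^T\mu)^{2\theta}\Big(\sum_{z_i>0}\mu_i^2\Big)^{1-\theta}\le4C_0^2\delta^{2+2\theta}.$$

Since $\delta^{1+\theta}\le c\varepsilon$ and $C_0\delta/T\le\varepsilon/4$, inequality (2) yields

$$\chi_\theta(x')\le2C_0c\varepsilon+\varepsilon/4+Cc\varepsilon\le\varepsilon.$$

Every iteration except the last thus lowers $f$ by at least $\delta^2/8$. As $\delta^2\le\Delta$, there are at most $9\Delta/\delta^2$ iterations. By Lemma 2.2, each uses at most $C\delta/\varepsilon$ gradients. Inserting $\delta\ge\delta_0$ and undoing the normalization gives (18) and (19). □

**Remark 3.6.** For $\theta\ge1/3$, the bound (18) is $O(\varepsilon^{-3/2})$. With interpolation models as in [7], the algorithm therefore needs the same order of iterations as cubic regularization. For fixed $M>0$, each model is processed with $O(\varepsilon^{-1/4})$ matrix-vector products.

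## 4. The lower bound

In this section a *deterministic method* knows $\Omega$, $x_0$ and the constants of the problem. It asks for $f$ and $\nabla f$ at adaptively chosen points of $\mathbb R^n$, and it outputs a point of $\Omega$.

We first construct a hard quadratic with Hessian norm at most $6$. Let $\kappa>0$ be a small absolute constant, and suppose that $\varepsilon\le\kappa\min\{1/256,\Delta\}$. Define

$$\delta=(\varepsilon/\kappa)^{1/(1+\theta)},\qquad N=\lfloor\delta^{-\theta}\rfloor,\qquad J=\lfloor\Delta/\delta^2\rfloor.$$

Then $\delta\le1/16$, both $N$ and $J$ are at least one, and $N\varepsilon\le\kappa\delta$.

There are $J$ blocks. Block $i$ has the variables

$$\alpha_i\in[-\delta/4,\,1-\delta/4],\qquad y_i\in[-\tfrac12,\tfrac12]^{3N-1},\qquad\beta_i\in[\delta-1,\,\delta].$$

With $y_{i,0}=y_{i,3N}=0$, define $r_i\in\mathbb R^{3N}$ by

$$r_{i,j}=y_{i,j}-y_{i,j-1}+\begin{cases}-\alpha_i/\sqrt N,&1\le j\le N,\\0,&N<j\le2N,\\ \beta_i/\sqrt N,&2N<j\le3N.\end{cases}$$

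Put $\beta_0=\delta$ and

$$Q=\sum_{i=1}^J\Big(\tfrac12\|r_i\|^2-\tfrac1{24}\beta_{i-1}\alpha_i\Big).$$

The linear map $(\alpha_i,y_i,\beta_i)\mapsto r_i$ has norm at most $\sqrt5$, so $\|\nabla^2Q\|\le6$. Summing all entries of $r_i$, and then taking partial sums, gives

$$|\alpha_i-\beta_i|\le\sqrt3\,\|r_i\|,\qquad\|y_i\|\le3N\big(\|r_i\|+|\alpha_i|+|\beta_i|\big).\tag{21}$$

These two inequalities hold for all real values of the variables.

**Lemma 4.1.** *On its box, $Q\ge-J\delta^2/12$. If $\kappa$ is small enough, every point of the box with $\beta_J<\delta/2$ has $\chi_\theta>2\varepsilon$.*

*Proof.* We have $\alpha_i\ge-\delta/4$ and $\beta_i\le\delta$. By (21), both $\alpha_i^2$ and $\beta_i^2$ are at most $2\delta^2+6\|r_i\|^2$. The first claim follows from $|\beta_{i-1}\alpha_i|\le(\beta_{i-1}^2+\alpha_i^2)/2$.

For the second, choose $i$ with $\beta_{i-1}\ge\delta/2>\beta_i$. Write $t=\delta-\beta_i>\delta/2$ and $r=\|r_i\|$. Let $d=(d_\alpha,d_y,d_\beta)$ be the displacement that moves block $i$ to

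$$\alpha_i=\beta_i=\delta,\qquad y_{i,j}=\delta\min\{j,N,3N-j\}/\sqrt N,$$

and leaves the other blocks fixed. The target is feasible and has zero residual. Its $y$-entries lie in $[0,1/4]$, because $\delta\sqrt N\le\sqrt\delta$. Applying (21) to $d$ gives

$$d_\beta=t,\qquad|d_\alpha-t|\le\sqrt3\,r,\qquad\|d_y\|\le CN(r+t).$$

Set $\alpha_{J+1}=0$. Using $\delta/2\le\beta_{i-1}\le\delta$ and $\alpha_{i+1}\ge-\delta/4$, we find

$$-\nabla Q^Td=r^2+\frac{\beta_{i-1}d_\alpha+\alpha_{i+1}t}{24}\ge r^2-\frac{\sqrt3}{24}\delta r+\frac{\delta t}{96}\ge\frac{r^2}2+\frac{\delta t}{192}.\tag{22}$$

Suppose that $\chi_\theta\le2\varepsilon$. Only coordinates with $d_j\nabla_jQ<0$ contribute positively to $-\nabla Q^Td$. For these coordinates $\rho_j\ge|d_j|$, since the target is feasible. Each of $\alpha_i$ and $\beta_i$ therefore contributes at most

$$2\varepsilon|d_j|^{1-\theta}=2\kappa\delta^{1+\theta}|d_j|^{1-\theta}\le2\kappa\delta(\delta+|d_j|).$$

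The contributing $y$-coordinates have $\rho_j\ge1/4$, so together they contribute at most $8\varepsilon\|d_y\|$. Since $N\varepsilon\le\kappa\delta$ and $\delta<2t$,

$$-\nabla Q^Td\le C\kappa\delta(r+t)\le\frac{r^2}2+(C^2\kappa^2+C\kappa)\,\delta t.$$

For small $\kappa$ this contradicts (22). □

To pass to arbitrary deterministic methods, we hide the variables of $Q$ along directions that are close to coordinate axes.

**Theorem 4.2.** *There is an absolute constant $c_1>0$ with the following property. Let $\theta\in[0,1]$ and $0<\varepsilon\le c_1\min\{L,\Delta\}$. There are a dimension $n$ and an interior point $x_0$ of $\Omega=[0,1]^n$ such that every deterministic method guaranteeing $\chi_\theta\le\varepsilon$ for all quadratics satisfying Assumption 2.1 needs, in the worst case, at least*

$$c_1\Delta L^{\frac1{1+\theta}}\varepsilon^{-\frac{2+\theta}{1+\theta}}$$

*queries.*

*Proof.* By scaling the objective, we may take $L=6$. Since

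$$JN\ge\frac\Delta4\Big(\frac\kappa\varepsilon\Big)^{\frac{2+\theta}{1+\theta}},$$

it suffices to defeat a method that makes fewer than $JN$ queries. We count its output as one last query, with number $K\le JN$.

Call two variables of $Q$ adjacent if they occur together in some $r_{i,j}$ or in a product $\beta_{i-1}\alpha_i$. The *level* of a variable is one plus its graph distance from $\alpha_1$. At a point supported on levels below $k$, the gradient of $Q$ is supported on levels at most $k$. The level of $\beta_J$ exceeds $JN$.

Let $m=J(3N+1)$ be the number of variables of $Q$, and let $n=3n'$ with $n'$ large. Split the coordinates into three groups of size $n'$, reserved for the $\alpha$-, $y$- and $\beta$-variables. On these groups let $x_0$ equal $\delta/4$, $1/2$ and $1-\delta$, respectively. For an $n\times m$ matrix $U$ with orthonormal columns, define

$$f_U(x_0+\xi)=Q(U^T\xi)+\tfrac12\|\xi\|^2-\tfrac12\|U^T\xi\|^2.$$

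This quadratic has Hessian norm at most $6$, and $f_U(x_0)=0$.

*Choice of $U$.* After the method selects its $k$th point $x_0+\xi_k$, we fix the columns belonging to level $k$, one at a time. After the last point we fix all remaining columns in the same way.

Let $V$ be the span of the vectors $\xi_j$ selected so far and the columns already fixed, and let $\Pi_V$ be the orthogonal projector onto $V$. Since $\sum_j\|\Pi_Ve_j\|^2=\dim V\le2m$, the appropriate group contains an unused coordinate $j$ with

$$\|\Pi_Ve_j\|^2\le2m/(n'-m).$$

We take the normalized vector $e_j-\Pi_Ve_j$ as the new column.

With this rule, $U^T\xi_k$ is supported on levels below $k$. The value and gradient at the $k$th point depend only on columns already fixed, so all answers are consistent with the final $f_U$. At the output, the $\beta_J$-entry of $U^T\xi_K$ is zero.

*Comparison with an axis-aligned problem.* Let $E$ be the matrix of the selected coordinate vectors $e_j$. Then $\|U-E\|\le\zeta$, where $\zeta$ depends only on $m$ and $n'$, and $\zeta\to0$ as $n'\to\infty$. Consequently

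$$\|\nabla f_U-\nabla f_E\|\le C\zeta(1+\|\xi\|),\qquad|f_U-f_E|\le C\zeta(1+\|\xi\|^2).\tag{23}$$

Let $\xi^\perp$ be the part of $\xi$ on the unused coordinates. On $\Omega$, the vector $E^T\xi$ lies in the box of $Q$, and

$$f_E=Q(E^T\xi)+\tfrac12\|\xi^\perp\|^2,\qquad\|\xi\|\le\sqrt m+\|\xi^\perp\|.$$

For small $\zeta$, Lemma 4.1 and (23) give $f_U\ge-J\delta^2\ge-\Delta$ on $\Omega$. Thus $f_U$ satisfies Assumption 2.1.

*The output fails the test.* Suppose that $\chi_\theta\le\varepsilon$ for $f_U$ at $x_0+\xi$, where $\xi=\xi_K$. On an unused coordinate, $-\nabla_jf_E=-\xi_j$ points toward $[x_0]_j$. Hence $\rho_j\ge\delta/4$ whenever $\xi_j\ne0$. By (2) and (23),

$$\frac\delta4\|\xi^\perp\|\le\chi_\theta(x_0+\xi,\nabla f_E)\le\varepsilon+C\zeta\big(1+\sqrt m+\|\xi^\perp\|\big).$$

For small $\zeta$, this bounds $\|\xi\|$ independently of $n'$ and of the method. Taking $n'$ larger still, we obtain $\chi_\theta\le2\varepsilon$ for $f_E$, and hence for $Q$ at $E^T\xi$. The $\beta_J$-entry of that point has absolute value at most $\zeta\|\xi\|<\delta/2$. This contradicts Lemma 4.1. □

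For the last statement we use Zhou's theorem [15] in the following form. For fixed $L,M,\Delta>0$, deterministic first-order methods need $\Omega(\varepsilon^{-7/4})$ queries, as $\varepsilon\to0$ and in sufficiently high dimension, to find $\|\nabla f(x)\|\le\varepsilon$ on $\mathbb R^n$. The class consists of functions with $L$-Lipschitz gradient, $M$-Lipschitz Hessian and initial gap at most $\Delta$.

**Corollary 4.3.** *Fix $L,\Delta>0$, $M\ge0$ and $\theta\in[0,1]$. Consider all problems satisfying Assumption 2.1, in all dimensions. As $\varepsilon\to0$, the optimal worst-case number of queries with which a deterministic method reaches $\chi_\theta\le\varepsilon$ is*

$$\Theta\big(\varepsilon^{-\frac{2+\theta}{1+\theta}}\big)\ \text{ if }M=0,\qquad\Theta\big(\varepsilon^{-\max\{\frac74,\frac{2+\theta}{1+\theta}\}}\big)\ \text{ if }M>0.$$

*Proof.* Theorem 3.5 gives the upper bounds. The quadratics of Theorem 4.2 belong to the class for every $M$. When $M>0$, Zhou's bound applies as well, because $\Omega=\mathbb R^n$ is allowed and there $\chi_\theta=\|\nabla f\|$. □

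## 5. Conclusions

Affine scaled stopping tests with the same zeros can have different costs. Under Assumption 2.1, the bounds contribute a term of exact order $\varepsilon^{-(2+\theta)/(1+\theta)}$ to the dimension-free deterministic first-order complexity. For the Coleman–Li scaling this term is $\varepsilon^{-5/3}$, and the power $1/3$ is the smallest for which it does not exceed the unconstrained cost.

Algorithm ASHB uses the constants $L$ and $M$, may visit the boundary, and has been analyzed in exact arithmetic only. We report no numerical experiments. Theorem 4.2 does not cover randomized methods or methods that receive the full Hessian, and we do not claim that the factor $n+1$ in the derivative-free count is optimal.

## References

[1] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, *"Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions*, Proc. ICML, PMLR 70 (2017) 654–663.

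[2] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, *Lower bounds for finding stationary points II: first-order methods*, Math. Program. 185 (2021) 315–355.

[3] C. Cartis, N.I.M. Gould, Ph.L. Toint, *An adaptive cubic regularization algorithm for nonconvex optimization with convex constraints and its function-evaluation complexity*, IMA J. Numer. Anal. 32 (2012) 1662–1695.

[4] T.F. Coleman, Y. Li, *An interior trust region approach for nonlinear minimization subject to bounds*, SIAM J. Optim. 6 (1996) 418–445.

[5] A.R. Conn, K. Scheinberg, L.N. Vicente, *Introduction to derivative-free optimization*, SIAM, Philadelphia, 2009.

[6] G. Haeser, H. Liu, Y. Ye, *Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary*, Math. Program. 178 (2019) 263–299.

[7] L. He, J. Wang, D. Zhu, *An affine scaling interior-point adaptive cubic regularization algorithm with line search filter technique for derivative-free nonlinear optimization subject to bounds*, Filomat 39:17 (2025) 5839–5863.

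[8] H. Li, Z. Lin, *Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity*, J. Mach. Learn. Res. 24 (2023).

[9] N. Marumo, A. Takeda, *Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians*, arXiv:2303.01073.

[10] M. Muehlebach, M.I. Jordan, *On constraints in first-order optimization: a view from non-smooth dynamical systems*, J. Mach. Learn. Res. 23 (2022).

[11] A.S. Nemirovski, D.B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, 1983.

[12] M. O'Neill, S.J. Wright, *A log-barrier Newton-CG method for bound constrained optimization with complexity guarantees*, IMA J. Numer. Anal. 41 (2021) 84–121.

[13] L. Stella, A. Themelis, P. Patrinos, *Forward–backward quasi-Newton methods for nonsmooth optimization problems*, Comput. Optim. Appl. 67 (2017) 443–487.

[14] Y. Xie, S.J. Wright, *Complexity of a projected Newton-CG method for optimization with bounds*, arXiv:2103.15989.

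[15] D. Zhou, *Sharp first-order lower bounds for higher-order smooth nonconvex optimization*, arXiv:2606.05438 (2026).

[16] *The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness*, arXiv:2612.32206 (2026).
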